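# A SHORT PROOF OF LOCAL CONVERGENCE OF THE AUGMENTED LAGRANGIAN METHOD UNDER SECOND-ORDER SUFFICIENCY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Izmailov and Kurennoy on local convergence of the inexact augmented Lagrangian method with large penalty parameters and localized steps. The problem data have Lipschitzian derivatives, the second-order sufficient condition holds at one Lagrange multiplier, and no constraint qualification is imposed. A single inequality for the gradient of the ordinary Lagrangian yields upper-Lipschitz stability, solvability of the subproblems, and the bound on the primal-dual step. Neither quadratic growth of the augmented Lagrangian nor the theory of noncritical multipliers is needed. The proof also corrects the original statement. The convergence assertions hold for every localization constant $\sigma>0$. Existence of the iterates, with Euclidean primal and dual norms, holds for every $\sigma>1$ and can fail for every $\sigma\le1$.

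**Key words:** augmented Lagrangian, multiplier method, local convergence, second-order sufficiency, nonunique multipliers, Lipschitzian derivatives.

**AMS subject classifications.** 65K05, 90C30, 90C31.

## 1 Introduction

In this paper we simplify the proof of the main result of Izmailov and Kurennoy [13, Theorem 4.2]. It concerns local convergence of the augmented Lagrangian method of Hestenes [11] and Powell [17] for problems with Lipschitzian derivatives, under the second-order sufficient condition (SOSC) and without constraint qualifications. Along the way we recover the underlying abstract result [13, Theorem 4.1]. All references to [13] are to the preprint of December 2012.

For twice differentiable data the theorem is due to Fernández and Solodov [5]. Their argument, which is also the one followed in [13], supplies the iterative framework of Fischer [7] with three separately established facts:

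1. The augmented Lagrangian grows quadratically, uniformly in nearby multipliers and large penalty parameters. This gives solvability of the subproblems. In [13] the growth property occupies Proposition 3.2(a), Remark 3.1, and Lemmas 5.1 and 5.2.
2. The resulting primal-dual step is of the order of the distance to the solution set. For this, [13] refers to the reasoning in [5, Corollary 3.2, Proposition 3.3].
3. Solutions of the Karush–Kuhn–Tucker (KKT) system are upper-Lipschitz stable. In [13] this comes from the characterization of noncritical multipliers in [14].

Hang and Sarabi [9, 10] extend this plan to composite problems with twice differentiable smooth parts, using second subderivatives. Other approaches work under different hypotheses. For equality constraints, SOSC is relaxed to noncriticality in [15]. The proximal point analyses in [16, 19] rest on stronger conditions, such as strong regularity or strong variational sufficiency.

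Here the three facts are replaced by one inequality, Proposition 3.1, which compares a solution of a perturbed KKT system with an arbitrary nearby multiplier. Choosing the multiplier nearest to the new dual iterate gives upper-Lipschitz stability. Choosing the one nearest to the old dual iterate gives solvability and the step bound at once. For the latter we minimize the augmented Lagrangian over a ball of radius proportional to $d/\sqrt c$, where $d$ is the current dual error and $c$ is the penalty parameter. On this ball the inequality becomes a scalar quadratic one, and no prior bound on the new dual iterate is required. The whole proof contains one argument by contradiction, and that argument does not involve the algorithm.

Several ingredients are adapted from earlier work. Lemma 4.1 is of the Finsler–Debreu type [6, 2], and its normalization argument is standard; compare [4] and [13, Lemma 5.2]. Error bounds under SOSC alone go back to [8, 7], and the use of Hoffman's bound for their dual part is customary. Proposition 3.1 resembles the hypomonotonicity conditions in [16] and their one-point version in [3]. Our bound on the dual step imitates the proximal point estimate of the convex case [18]. What we have not found elsewhere is the reduction of the theorem to Proposition 3.1, together with the choice of the ball that makes it work.

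One assertion of [13, Theorem 4.2] needs correction. Steps are required to be at most $\sigma$ times the distance to the solution set, and such steps are claimed to exist for every $\sigma>0$. Example 3.1 shows that this is false for $\sigma\le1$. We prove existence for every $\sigma>1$ with Euclidean primal and dual norms, and all the other assertions for every $\sigma>0$. Other norms are treated in Remark 3.1.

We close with notation and the two outside results that we use. By $B(u,\delta)$ we denote the closed ball with center $u$ and radius $\delta$, and by $\operatorname{dist}(u,U)$ the distance from $u$ to a set $U$. All rates of convergence are Q-rates.

Hoffman's bound [12] says that for a nonempty polyhedron $Y=\{y\mid E_1y=e_1,\ E_2y\le e_2\}$ there is $\kappa_0>0$ such that
$$\operatorname{dist}(y,Y)\le\kappa_0\big(\|E_1y-e_1\|+\|\max\{0,E_2y-e_2\}\|\big)\quad\forall\,y.$$

If a mapping $F$ is Lipschitz-continuous near $\bar x$, its Clarke generalized Jacobian $\partial F$ has nonempty compact convex values and is upper semicontinuous there. Moreover, $F(x)-F(\bar x)\in(\operatorname{conv}\partial F([\bar x,x]))(x-\bar x)$ for $x$ near $\bar x$ [1, Propositions 2.6.2, 2.6.5]. Consequently, whenever $x^j\to\bar x$, there are $H_j\in\partial F(\bar x)$ with
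$$F(x^j)-F(\bar x)=H_j(x^j-\bar x)+o(\|x^j-\bar x\|).\tag{1.1}$$

## 2 Iterations near possibly nonisolated solutions

The next statement is the convergence mechanism of [7] and [13, Section 4], with the usual geometric series written as a telescoping sum. In this section the norm is arbitrary.

**Theorem 2.1** *Let $\bar u\in\bar U\subset\mathbb R^\nu$ and $\varepsilon>0$, let $\bar U\cap B(\bar u,2\varepsilon)$ be closed, and put $D(u)=\operatorname{dist}(u,\bar U)$. Let $\sigma>0$, $q\in[0,1)$ and $\beta=\sigma/(1-q)$. Suppose that sets $S_k(u)\subset\mathbb R^\nu$, $k=0,1,\ldots$, satisfy*
$$\|u^+-u\|\le\sigma D(u),\quad D(u^+)\le qD(u)\qquad\forall\,u\in B(\bar u,\varepsilon),\ \forall\,u^+\in S_k(u).\tag{2.1}$$

*If $\|u^0-\bar u\|\le\varepsilon/(1+\beta)$, then every sequence with $u^{k+1}\in S_k(u^k)$ for all $k$ converges to some $u^*\in\bar U$, and*
$$\|u^k-\bar u\|\le(1+\beta)\|u^0-\bar u\|,\qquad\|u^k-u^*\|\le\beta D(u^k)\qquad\forall\,k.\tag{2.2}$$
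*Such a sequence exists if $S_k(u)\ne\emptyset$ for all $k$ and all $u\in B(\bar u,\varepsilon)$.*

**Proof.** By (2.1), $\|u^+-u\|\le\beta(D(u)-D(u^+))$. Hence, if $u^0,\ldots,u^{j-1}\in B(\bar u,\varepsilon)$, then
$$\sum_{i=k}^{j-1}\|u^{i+1}-u^i\|\le\beta D(u^k)\quad\forall\,k<j.\tag{2.3}$$
With $k=0$ this gives $\|u^j-\bar u\|\le(1+\beta)\|u^0-\bar u\|\le\varepsilon$. Induction now proves the first estimate in (2.2) and the last assertion.

By (2.3) the sequence has finite length, so it converges to some $u^*\in B(\bar u,\varepsilon)$ satisfying the second estimate. Finally, $D(u^*)=\lim D(u^k)=0$, and the closedness assumption gives $u^*\in\bar U$. ∎

Rates of convergence pass from the distances to the iterates. Indeed, if $D(u^{k+1})\le q_kD(u^k)$ with $q_k\ge0$, then
$$\|u^{k+1}-u^*\|\le\beta q_kD(u^k)\le\beta q_k\|u^k-u^*\|.\tag{2.4}$$

**Remark 2.1** In [13, Theorem 4.1], $\bar U$ is the locally closed solution set of $\Phi(u)+N(u)\ni0$. The set $S_k(u)$ consists of the solutions $u^+$ of $\mathcal A(\pi^k,u,u^+)+N(u^+)\ni0$ with $\|u^+-u\|\le\sigma D(u)$. Near $\bar u$, the hypotheses of that theorem provide the following:

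(i) $D(u)\le\ell\|r\|$ whenever $r\in\Phi(u)+N(u)$;

(ii) all elements of $\Phi(u^+)-\mathcal A(\pi^k,u,u^+)$ have norm at most $\omega(\pi^k,u,u^+)D(u)$, where $\ell\omega\le q<1$;

(iii) $S_k(u)\ne\emptyset$.

Each $u^+\in S_k(u)$ satisfies $r\in\Phi(u^+)+N(u^+)$ for some element $r$ of the set in (ii). Thus $D(u^+)\le\ell\omega D(u)$, and (2.1) holds for all small $\varepsilon$. Theorem 2.1 and (2.4), with $q_k=\ell\omega(\pi^k,u^k,u^{k+1})$, give all the conclusions of [13, Theorem 4.1].

## 3 Solutions satisfying the second-order sufficient condition

Consider the problem
$$\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&h(x)=0,\ g(x)\le0,\end{array}\tag{3.1}$$
with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. We write
$$G=(h,g),\quad y=(\lambda,\mu),\quad L(x,y)=f(x)+\langle y,G(x)\rangle,\quad K=\mathbb R^l\times\mathbb R^m_+,\quad K^\circ=\{0\}\times\mathbb R^m_-.$$
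The normal cone to $K$ is $N_K(y)=\{v\in K^\circ\mid\langle y,v\rangle=0\}$ for $y\in K$, and is empty otherwise. The Lagrange multipliers associated with a point $\bar x$ form the polyhedron
$$\mathcal M=\Big\{p\ \Big|\ \frac{\partial L}{\partial x}(\bar x,p)=0,\ G(\bar x)\in N_K(p)\Big\}.$$
With $A=\{i\mid g_i(\bar x)=0\}$, the critical cone is
$$C(\bar x)=\{\xi\mid h'(\bar x)\xi=0,\ g_A'(\bar x)\xi\le0,\ \langle f'(\bar x),\xi\rangle\le0\}.$$

Our hypotheses on the problem are those of [13, Theorem 4.2].

**(H)** *The mappings $f$, $h$, $g$ have Lipschitz-continuous derivatives near $\bar x$, and a multiplier $\bar y\in\mathcal M$ satisfies SOSC:*
$$\langle H\xi,\xi\rangle>0\quad\forall\,H\in\partial_x\frac{\partial L}{\partial x}(\bar x,\bar y),\ \forall\,\xi\in C(\bar x)\setminus\{0\}.\tag{3.2}$$

Here $\partial_x$ is the generalized Jacobian with respect to $x$. The norms in $\mathbb R^n$ and $\mathbb R^{l+m}$ are Euclidean. As in [13], the norm of $u=(x,y)$ is $\|x\|+\|y\|$. We put $\bar u=(\bar x,\bar y)$ and $\bar U=\{\bar x\}\times\mathcal M$, so that
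$$D(u)=\|x-\bar x\|+\operatorname{dist}(y,\mathcal M).$$

Let $P(\lambda,\mu)=(\lambda,\max\{0,\mu\})$ be the projection onto $K$. For $c>0$ the augmented Lagrangian is
$$L_c(x,y)=f(x)+\frac1{2c}\|P(y+cG(x))\|^2.$$
Given penalty parameters $c_k$ and a tolerance function $\tau\ge0$, the method passes from $u^k=(x^k,y^k)$ to a point $u^{k+1}$ with
$$\Big\|\frac{\partial L_{c_k}}{\partial x}(x^{k+1},y^k)\Big\|\le\tau(u^k),\qquad y^{k+1}=P(y^k+c_kG(x^{k+1})),\tag{3.3}$$
subject to the localization condition
$$\|u^{k+1}-u^k\|\le\sigma D(u^k).\tag{3.4}$$
For any $y\in\mathbb R^{l+m}$ and $z=P(y+cG(x))$, differentiation and the characterization of the projection give
$$\frac{\partial L_c}{\partial x}(x,y)=\frac{\partial L}{\partial x}(x,z),\qquad G(x)-\frac{z-y}c\in N_K(z).\tag{3.5}$$

Everything will be derived from the following inequality. Note that it places no restriction on the size of $z$ or $w$.

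**Proposition 3.1** *Under (H) there exist $\gamma,\rho,\delta>0$ such that*
$$\gamma\|x-\bar x\|^2+\langle w,z-p\rangle\le\Big\langle\frac{\partial L}{\partial x}(x,z),x-\bar x\Big\rangle+\rho\|w\|^2+\rho\|z-p\|\,\|x-\bar x\|^2\tag{3.6}$$
*whenever $x\in B(\bar x,\delta)$, $p\in\mathcal M\cap B(\bar y,\delta)$ and $G(x)-w\in N_K(z)$.*

**Proof.** Take $\gamma,\rho,\delta$ from Lemma 4.1 in the Appendix, and write $e=x-\bar x$. After decreasing $\delta$ and increasing $\rho$, the derivatives are Lipschitz-continuous on a neighborhood of $B(\bar x,\delta)$, and $\|G(x)-G(\bar x)-G'(x)e\|\le\rho\|e\|^2$ on this ball.

Put $v=G(x)-w\in K^\circ$. Since $\langle z,v\rangle=\langle p,G(\bar x)\rangle=0$ and $\langle z,G(\bar x)\rangle\le0$, we have
$$\langle z-p,G(x)-G(\bar x)\rangle\ge\langle w,z-p\rangle-\langle p,v\rangle.$$
Therefore,
$$\begin{aligned}\Big\langle\frac{\partial L}{\partial x}(x,z),e\Big\rangle&=\Big\langle\frac{\partial L}{\partial x}(x,p),e\Big\rangle+\langle z-p,G'(x)e\rangle\\&\ge\Big\langle\frac{\partial L}{\partial x}(x,p),e\Big\rangle-\langle p,v\rangle+\langle w,z-p\rangle-\rho\|z-p\|\,\|e\|^2.\end{aligned}$$
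By Lemma 4.1, the first two terms of the last line add up to at least $\gamma\|e\|^2-\rho\|w\|^2$. ∎

We apply (3.6) twice, each time with $p$ the projection of some point onto $\mathcal M$. If that point lies in $B(\bar y,\varepsilon)$, then so does $p$, and the two are at most $\varepsilon$ apart. The first application gives upper-Lipschitz stability.

**Proposition 3.2** *Under (H) there exist $\ell,\varepsilon_1>0$ such that*
$$D(x,z)\le\ell\Big(\Big\|\frac{\partial L}{\partial x}(x,z)\Big\|+\|w\|\Big)$$
*whenever $(x,z)\in B(\bar u,\varepsilon_1)$, $\|w\|\le\varepsilon_1$ and $G(x)-w\in N_K(z)$.*

**Proof.** Let $R$ be the sum in parentheses, let $t=\|x-\bar x\|$, and let $p$ be the projection of $z$ onto $\mathcal M$. Take $\varepsilon_1\le\min\{\delta,\gamma/(2\rho)\}$ so small that the components of $G(x)-w$ corresponding to constraints inactive at $\bar x$ are negative. The same components of $z$ then vanish.

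Thus $z$ satisfies all the linear conditions defining $\mathcal M$, except possibly $\frac{\partial L}{\partial x}(\bar x,z)=0$. Hoffman's bound and Lipschitz continuity of the derivatives give
$$\|z-p\|\le\kappa_0\Big\|\frac{\partial L}{\partial x}(\bar x,z)\Big\|\le\kappa(R+t)\tag{3.7}$$
with $\kappa$ independent of $x,z,w$. Since $\rho\|z-p\|\le\gamma/2$, inequality (3.6) yields
$$\frac\gamma2t^2\le Rt+\kappa R(R+t)+\rho R^2.$$
Hence either $t\le R$ or $t\le2(1+2\kappa+\rho)R/\gamma$. Together with (3.7), this proves the claim. ∎

The second application produces an exact solution of the subproblem and bounds the step.

**Proposition 3.3** *Under (H), for every $\sigma>1$ there exist $\hat c,\varepsilon_2>0$ with the following property. For all $c\ge\hat c$ and $y\in B(\bar y,\varepsilon_2)$, the function $L_c(\cdot,y)$ has a stationary point $x$ such that, with $z=P(y+cG(x))$,*
$$\|x-\bar x\|+\|z-y\|\le\sigma\operatorname{dist}(y,\mathcal M).$$

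**Proof.** Choose $\eta\in(0,1/10]$ with $\eta+1/(1-3\eta)\le\sigma$, and set
$$\hat c=\max\Big\{\frac\rho\eta,\frac1{\gamma\eta^2}\Big\},\qquad\varepsilon_2=\min\Big\{\delta,\frac{\gamma\eta}\rho\Big\}.$$
Let $p$ be the projection of $y$ onto $\mathcal M$, and let $d=\|y-p\|\le\varepsilon_2$. If $d=0$, take $x=\bar x$. Then $z=y$, and $x$ is stationary by (3.5).

If $d>0$, let $x$ minimize $L_c(\cdot,y)$ over the ball $B(\bar x,d/\sqrt{\gamma c})$, whose radius is at most $\eta d\le\delta$. The derivative of $L_c(\cdot,y)$ at $x$ in the feasible direction $\bar x-x$ is nonnegative. By (3.5), this means that $\langle\frac{\partial L}{\partial x}(x,z),x-\bar x\rangle\le0$. Put
$$a=\frac{\|z-y\|}d,\qquad b=\frac{\gamma c\|x-\bar x\|^2}{d^2}\in[0,1].$$
Then $\langle z-y,z-p\rangle\ge(a^2-a)d^2$ and $\|z-p\|\le(a+1)d$. Applying (3.6) with $w=(z-y)/c$ and multiplying by $c/d^2$, we obtain
$$b+a^2-a\le\frac\rho c\,a^2+\frac{\rho d}\gamma(a+1)b\le\eta(a^2+a+1).\tag{3.8}$$

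If $a\ge1$, then (3.8) gives $a^2-a\le3\eta a^2$. So in all cases $a\le1/(1-3\eta)<2$. Using (3.8) again,
$$b\le a-a^2+7\eta\le\frac14+\frac7{10}<1.$$
Thus $x$ is interior to the ball, and hence stationary. Finally, $\|x-\bar x\|+\|z-y\|\le(\eta+a)d\le\sigma d$. ∎

We can now prove the main result, which is [13, Theorem 4.2] with the range of $\sigma$ in the existence assertion corrected.

**Theorem 3.1** *Assume (H). Let $\tau:\mathbb R^n\times\mathbb R^{l+m}\to\mathbb R_+$ satisfy $\tau(u)=o(D(u))$ as $D(u)\to0$, for $u$ in some neighborhood of $\bar u$.*

*Then for every $\sigma>0$ there exist $\bar c,\varepsilon_0>0$ such that the following holds for any $u^0\in B(\bar u,\varepsilon_0)$ and any $\{c_k\}\subset[\bar c,+\infty)$.*

*(a) If $\sigma>1$, there is a sequence $\{u^k\}$ satisfying (3.3) and (3.4) for all $k$.*

*(b) Every sequence satisfying (3.3) and (3.4) for all $k$ converges to a point $u^*=(\bar x,y^*)$ with $y^*\in\mathcal M$, and*
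$$\|y^*-\bar y\|\le(\sigma+3/2)\|u^0-\bar u\|.$$

*(c) For every such sequence, $\|u^k-u^*\|$ and $D(u^k)$ tend to zero linearly. Both rates are superlinear if $c_k\to+\infty$. Both are quadratic if $\tau(u^k)=O(D(u^k)^2)$ and $1/c_k=O(D(u^k))$.*

**Proof.** Let $S_k(u)$ be the set of points $u^{k+1}$ satisfying (3.3) and (3.4) with $u^k=u$. Put $q=1/(1+2\sigma)$, so that $\beta=\sigma+1/2$ and $\beta q=1/2$. Choose $\bar c\ge1$ and $\varepsilon>0$ such that
$$\frac{\ell\sigma}{\bar c}\le\frac q2,\qquad(1+\sigma)\varepsilon\le\varepsilon_1,\qquad\ell\tau(u)\le\frac q2D(u)\quad\forall\,u\in B(\bar u,\varepsilon).$$
If $\sigma>1$, require also that $\bar c\ge\hat c$ and $\varepsilon\le\varepsilon_2$.

Let $u=(x,y)\in B(\bar u,\varepsilon)$ and $u^+=(x^+,y^+)\in S_k(u)$. By (3.4), $u^+\in B(\bar u,\varepsilon_1)$, and $w=(y^+-y)/c_k$ satisfies $\|w\|\le\sigma D(u)/c_k\le\varepsilon_1$. Hence (3.3), (3.5) and Proposition 3.2 give
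$$D(u^+)\le\ell\Big(\tau(u)+\frac\sigma{c_k}D(u)\Big)\le qD(u).\tag{3.9}$$
So (2.1) holds. If $\sigma>1$, Proposition 3.3 supplies a point $u^+$ satisfying (3.3) with zero residual, and
$$\|u^+-u\|\le\|x-\bar x\|+\sigma\operatorname{dist}(y,\mathcal M)\le\sigma D(u).$$
In that case $S_k(u)\ne\emptyset$.

Theorem 2.1 now gives (a) and (b) with $\varepsilon_0=\varepsilon/(1+\beta)$. By (3.9) and (2.4), the two rates are linear, with ratios $q$ and $1/2$.

If some $D(u^k)$ is zero, the sequence is constant from that point on by (3.4). Otherwise, (3.9) lets us take
$$q_k=\ell\Big(\frac{\tau(u^k)}{D(u^k)}+\frac\sigma{c_k}\Big)$$
in (2.4). We may assume that $B(\bar u,\varepsilon)$ lies in the neighborhood from the hypothesis on $\tau$. Then $q_k\to0$ if $c_k\to+\infty$, and $q_k=O(D(u^k))=O(\|u^k-u^*\|)$ under the last conditions in (c). This proves (c). ∎

The restriction $\sigma>1$ in (a) cannot be relaxed, even for quadratic programs with a unique multiplier.

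**Example 3.1** Let $n=l=1$, $m=0$, $f(x)=-x^2/2$, $h(x)=x$ and $\tau\equiv0$. Then $\bar x=0$, $\mathcal M=\{0\}$ and $C(\bar x)=\{0\}$, so (H) holds. For $u^0=(0,y^0)$ with $y^0\ne0$, and any $c_0>1$, the only solution of (3.3) is $x^1=y^1=-y^0/(c_0-1)$. Therefore,
$$\|u^1-u^0\|=\frac{c_0+1}{c_0-1}\,|y^0|>D(u^0).$$
For $\sigma\le1$ no first step satisfies (3.4), however large $c_0$ and however small $|y^0|$ may be.

**Remark 3.1** Suppose that arbitrary norms on $\mathbb R^n$ and $\mathbb R^{l+m}$ are used in (3.3), (3.4) and $D$. Proposition 3.2 remains valid with other constants, so (b) and (c) are unchanged. Suppose the norm on $\mathbb R^{l+m}$ satisfies $\alpha_1\|\cdot\|_2\le\|\cdot\|\le\alpha_2\|\cdot\|_2$. The proof of Proposition 3.3 gives $\|x-\bar x\|_2\le\eta d$ and $\|z-y\|_2\le d/(1-3\eta)$, where $d$ is the Euclidean distance and $\eta$ is arbitrarily small. Hence (a) holds for every $\sigma>\alpha_2/\alpha_1$.

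**Remark 3.2** The statement of [13, Theorem 4.2] does not specify the limit in the condition $\tau(u)=o(D(u))$. If it is required only as $u\to\bar u$, our proof still gives every assertion of Theorem 3.1 except the superlinear rate. That rate then follows when $c_k\to+\infty$ and $\tau(u^k)=o(D(u^k))$.

The last condition cannot be omitted, because $u^*$ may differ from $\bar u$. Take $n=l=1$, $m=0$, $f(x)=x^2/2$, $h\equiv0$, $\bar u=0$ and $\tau(x,y)=|xy|$. For $x^0\ne0$ and $y^0\in(0,1)$, the sequence $y^k=y^0$, $x^{k+1}=y^0x^k$ satisfies (3.3) and (3.4) for any $\sigma\ge1$ and any $\{c_k\}$. It converges only linearly.

## 4 Appendix

The following lemma is the only place where SOSC is used directly.

**Lemma 4.1** *Under (H) there exist $\gamma,\rho,\delta>0$ such that*
$$\Big\langle\frac{\partial L}{\partial x}(x,p),x-\bar x\Big\rangle-\langle p,v\rangle+\rho\|G(x)-v\|^2\ge\gamma\|x-\bar x\|^2$$
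*for all $x\in B(\bar x,\delta)$, $p\in\mathcal M\cap B(\bar y,\delta)$ and $v\in K^\circ$.*

**Proof.** Otherwise there are $x^j\to\bar x$, $p^j\to\bar y$ with $p^j\in\mathcal M$, and $v^j\in K^\circ$ such that, with $t_j=\|x^j-\bar x\|$,
$$\Big\langle\frac{\partial L}{\partial x}(x^j,p^j),x^j-\bar x\Big\rangle+\langle p^j,-v^j\rangle+j\|G(x^j)-v^j\|^2<\frac{t_j^2}j.\tag{4.1}$$
The second and third terms on the left are nonnegative, so $t_j>0$. The first term is $O(t_j^2)$, because $\frac{\partial L}{\partial x}(\bar x,p^j)=0$. It follows that
$$\langle p^j,v^j\rangle=O(t_j^2),\qquad G(x^j)-v^j=o(t_j).$$

Passing to a subsequence, let $(x^j-\bar x)/t_j\to\xi$, where $\|\xi\|=1$. Then
$$v^j=G(\bar x)+t_jG'(\bar x)\xi+o(t_j).$$
As $v^j\in K^\circ$, this implies $h'(\bar x)\xi=0$ and $g_A'(\bar x)\xi\le0$. Taking the inner product with $p^j/t_j$ and using $\langle p^j,G(\bar x)\rangle=0$, we get in the limit
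$$0=\langle\bar y,G'(\bar x)\xi\rangle=-\langle f'(\bar x),\xi\rangle.$$
Thus $\xi\in C(\bar x)\setminus\{0\}$.

Since $p^j$ and $\bar y$ are both multipliers, $(G'(\bar x))^{\mathrm T}(p^j-\bar y)=0$. Applying (1.1) to $F=\frac{\partial L}{\partial x}(\cdot,\bar y)$, we therefore have
$$\frac{\partial L}{\partial x}(x^j,p^j)=\frac{\partial L}{\partial x}(x^j,\bar y)+(G'(x^j)-G'(\bar x))^{\mathrm T}(p^j-\bar y)=H_j(x^j-\bar x)+o(t_j),$$
with $H_j$ in the compact set $\partial_x\frac{\partial L}{\partial x}(\bar x,\bar y)$. Along a further subsequence, $H_j$ converges to an element $H$ of this set. Drop the two nonnegative terms in (4.1), divide by $t_j^2$ and pass to the limit. This gives $\langle H\xi,\xi\rangle\le0$, contradicting (3.2). ∎
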